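\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Hs}{{\rm H}}
\newcommand{\B}{{\rm B}}
\newcommand{\I}{{\rm I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Pr}{\mathbb{P}}
\def\ind{{\mathbf{1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Converse to the Spectral Bounds for the Ising Ferromagnet\\ on Graphs with Few Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-backtracking operator and the Bethe Hessian give an upper bound on the critical temperature of an Ising ferromagnet. We prove bounds in the opposite direction. If the Bethe Hessian has an eigenvalue $-\delta<0$ with a positive delocalized eigenvector, and if the weight of short cycles and an effective resistance are small enough in terms of $\delta$, then every magnetization is at least of order $\sqrt\delta$. No symmetry is assumed. It follows that the spectral bound is asymptotically exact, uniformly in the degree, on all infinite regular graphs whose diagonal Green function approaches that of the tree. On transitive graphs with weak couplings, under a condition which makes long loops negligible, we find its error to leading order: it is the total weight of the cycles through a vertex. In particular, we obtain the first correction to the mean-field critical temperature, with its exact constant, for every even, Riemann integrable, compactly supported ferromagnetic Kac potential in dimension at least three. The proofs use neither reflection positivity nor a lace expansion.
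\end{abstract}

\section{Introduction}

The Bethe approximation is widely used to locate the phase transition of a graphical model, including on graphs that are far from being trees. The simplest test of this practice is the ferromagnetic Ising model on a graph $G=(V,E)$,
\begin{equation}
\label{Ising}
\Pr(s)=\frac1{\mathcal Z}\exp\Big[\sum_{\{x,y\}\in E}J_{xy}s_xs_y+h\sum_{x\in V}s_x\Big],\qquad s\in\{\pm1\}^V,
\end{equation}
with couplings $J_{xy}>0$ and field $h\ge0$. Its magnetizations, correlations and connected correlations are
\[
m_x=\E(s_x),\qquad \chi_{xy}=\E(s_xs_y),\qquad C_{xy}=\chi_{xy}-m_xm_y .
\]

Building on the work of Fisher \cite{fisher}, Saade, Krzakala and Zdeborov\'a \cite{SKZ} showed that the zero-field correlations on any finite graph are bounded by the inverse of the Bethe Hessian $\Hs$, as long as the non-backtracking operator $\B$ has spectral radius less than one. The model therefore cannot order before the Bethe approximation does. They observed that this bound is tight on random regular graphs \cite{DM}. Watanabe \cite{watanabe} has since shown that magnetizations increase under every finite covering of the graph. These bounds are all one-sided. They do not say whether a negative eigenvalue of $\Hs$ on a given graph signals an ordered phase, nor by how much the spectral threshold misses the true one. Local information cannot answer either question, since there are regular graphs of arbitrarily large girth which are one-dimensional at large scales and never order.

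Several methods give order close to the Bethe or mean-field temperature in special situations. The infrared bound of Fr\"ohlich, Simon and Spencer \cite{FSS} is very accurate, and Bricmont and Fontaine \cite{BF} used it to find the first correction to the critical point of a particular Kac interaction. It requires reflection positivity, which a generic Kac potential lacks. Peierls arguments show that the critical temperature of Kac models tends to the mean-field value \cite{CP,BZ}, but do not reach the scale of the first correction. In two dimensions, a one-sided bound on this correction was proved in \cite{CMP}. The lace expansion \cite{sakai} and the approach of \cite{DMPS} apply to spread-out Ising models above four dimensions, and first corrections are known for self-avoiding walk and percolation above their upper critical dimensions \cite{HS}.

On general graphs, the usual route is a comparison with Bernoulli percolation. It gives a phase transition on large classes of transient graphs \cite{DGRSY,EST}. It also gives convergence to the Bethe threshold at fixed degree and large girth, for uniformly nonamenable graphs \cite{BNP} and for transitive graphs which are not one-dimensional \cite{EH}. It cannot give the size of the error. For range $L$ in three dimensions, the percolation threshold is shifted by at least a constant times $L^{-2}$ \cite{FP}, whereas we shall see that the Ising threshold is shifted by a constant times $L^{-3}$.

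In this work we prove three results. Theorem \ref{th:main} turns a negative eigenvalue of $\Hs$ into a lower bound on all magnetizations. It holds on finite and infinite graphs with non-uniform couplings, provided that the eigenvector is delocalized and that two explicit loop quantities are small. Theorem \ref{th:regular} bounds the error of the spectral threshold on any infinite regular graph whose diagonal Green function is close to that of the tree. Theorem \ref{th:shift} computes this error to leading order on transitive graphs with weak couplings and negligible long loops. It covers Kac potentials in every dimension $D\ge3$, including dimensions three and four, where to our knowledge the correction was not known without reflection positivity.

Our approach is to bound the Onsager reaction term, which measures the feedback of a spin on itself through the loops of the graph. Short loops are counted by Fisher's path expansion. Long loops are controlled by an infrared bound that holds on every graph but deteriorates when the magnetization is small. It comes from two classical facts: two Ising models form a four-state clock model \cite{suzuki}, and such a model satisfies a diamagnetic inequality (see \cite{MMP} for plane rotators, and \cite{vEL} for a related use of the second derivative in the gauge field). We close the estimates by a continuity argument in the field, in the spirit of the bootstrap of \cite{BFS}.

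\subsection{Notations and definitions}

Graphs are simple and locally finite. On an infinite graph, expectations at $h>0$ are limits of finite-volume expectations with free boundary conditions. We write $m_x^+$ for the magnetization of the zero-field plus state. Comparing with plus boundary conditions on a finite set gives $m^+_x\ge\lim_{h\downarrow0}m_x(h)$. For couplings proportional to a parameter $\beta$, we let $\beta_c$ be the infimum of the $\beta$ for which some $m_x^+$ is positive. The scalar product of $\ell^2(V)$ is $\langle\cdot,\cdot\rangle$.

We set $J_{xy}=0$ for non-adjacent vertices, and
\[
t_{xy}=\tanh J_{xy},\qquad K_{xy}=\frac{t_{xy}}{1-t_{xy}^2}=\tfrac12\sinh(2J_{xy}).
\]
The Bethe Hessian and the Laplacian are the operators
\[
(\Hs u)_x=\Big(1+\sum_yK_{xy}t_{xy}\Big)u_x-\sum_yK_{xy}u_y,\qquad (\Lap u)_x=\sum_yJ_{xy}(u_x-u_y).
\]
The non-backtracking operator acts on directed edges by $(\B w)_{x\to y}=\sum_{z\ne x}t_{yz}w_{y\to z}$. To a vector $\psi$ on $V$ we associate $w_{x\to y}=(\psi_y-t_{xy}\psi_x)/(1-t_{xy}^2)$. Since $\psi_y=w_{x\to y}+t_{xy}w_{y\to x}$,
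\begin{equation}
\label{HB}
(\Hs\psi)_y=\psi_y-\sum_zt_{yz}w_{y\to z}=w_{x\to y}-(\B w)_{x\to y}.
\end{equation}

The weight $t_\omega$ of a walk $\omega$ is the product of the $t_{xy}$ over its steps. Fix an integer $r\ge1$. Let $S_{xy}$ be the total weight of the self-avoiding walks from $x$ to $y$ with fewer than $2r$ steps. Let $q_x(y)$ be the total weight of those with exactly $r$ steps. We define
\begin{equation}
\label{loops}
\ell_r=\sup_x\sum_yK_{xy}(S_{xy}-t_{xy}),\qquad
\zeta_r=\sup_{\{x,y\}\in E}S_{xy},\qquad
\tau_r(h)=\sup_x\,\langle q_x,(\Lap+h)^{-1}q_x\rangle,
\end{equation}
and $\tau_r(0)=\sup_{h>0}\tau_r(h)$. The number $\ell_r$ bounds the weight of the oriented cycles of length at most $2r$ through a vertex. The number $\tau_r(0)$ is an effective resistance from the endpoints of the walks of length $r$ to infinity. It accounts for the longer loops.

\subsection{Assumptions}
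\label{subsec:assumptions}

Theorem \ref{th:main} requires the following, for some constant $\kappa\ge1$.
\begin{itemize}
\item The total coupling is bounded: $\sum_yJ_{xy}\le\kappa$ for all $x$.
\item The Bethe Hessian has a delocalized negative direction: there are $\delta\in(0,1]$ and $\psi:V\to[1/\kappa,1]$ such that
\[
\Hs\psi=-\delta\psi,\qquad \psi_y-t_{xy}\psi_x\ge1/\kappa\quad\text{for every directed edge }x\to y.
\]
\end{itemize}
The eigenvalue equation is meant pointwise. If all vertices see the same couplings, as on a regular graph with uniform couplings, it holds with
\begin{equation}
\label{delta}
\psi=\ind,\qquad\delta=\sum_y\frac{t_{xy}}{1+t_{xy}}-1 .
\end{equation}

\subsection{Algorithm}

The quantities in \eqref{loops} can only increase when self-avoiding walks are replaced by non-backtracking walks. On a finite connected graph with a field $h\in(0,1]$, this gives the following certificate, computable in time polynomial in $|V|$ and $r$.
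\begin{enumerate}
\item Compute the smallest eigenvalue $-\delta$ of $\Hs$ and its eigenvector, and check the assumptions above.
\item Bound $\ell_r$, $\zeta_r$ and $\tau_r(h)$ using the first $2r$ powers of $\B$.
\item If \eqref{criterion} holds with $h_0=h$, output the lower bound of Theorem \ref{th:main}.
\end{enumerate}
The constant in that theorem can be read off from the proof. We have not tried to optimize it.

\section{Main results}

\subsection{Bound on the magnetizations}

\begin{theorem}
\label{th:main}
For every $\kappa\ge1$ there is $c>0$ with the following property. Consider model \eqref{Ising} on a finite or infinite graph satisfying the assumptions of Section \ref{subsec:assumptions}. Suppose that for some $r\ge1$, $\eta\in(0,1)$ and $h_0\in[0,1]$,
\begin{equation}
\label{criterion}
\ell_r\le(1-\eta)\,\delta\qquad\text{and}\qquad(\delta+\zeta_r)\,\tau_r(h_0)\le c\,\eta^3\delta^2 .
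\end{equation}
Then $m_x(h)\ge c\sqrt{\eta\delta}$ for every vertex $x$ and every positive field $h\ge h_0$. In particular, if the graph is infinite and $h_0=0$, then $m_x^+\ge c\sqrt{\eta\delta}$ for all $x$.
\end{theorem}

The order $\sqrt\delta$ is correct: by Lemma \ref{lem:upper}, $m_x(h)$ is at most a constant times $\sqrt\delta+h^{1/3}$. The first condition in \eqref{criterion} contains no unspecified constant, which is what allows us to locate the critical point precisely. On a finite graph, the concavity of $m_x(h)$ turns the theorem into the zero-field bound $\sum_y\chi_{xy}\ge c\sqrt{\eta\delta}/h_0$, which complements the upper bounds of \cite{SKZ}.

\subsection{Bound on the critical temperature}

Let $G$ be an infinite $d$-regular graph, $d\ge3$, with uniform couplings $J_{xy}=\beta$. The spectral bound reads $(d-1)\tanh\beta_c\ge1$. Let $g(x,y)$ be the expected number of visits to $y$ by simple random walk started at $x$. On the tree, $g(x,x)=(d-1)/(d-2)$, and this is the smallest possible value. We measure the loops of $G$ by the excess
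\[
\Delta=\sup_xg(x,x)-\frac{d-1}{d-2}.
\]

\begin{theorem}
\label{th:regular}
There are absolute constants $A,\Delta_0>0$ such that, for every $d\ge3$ and every infinite $d$-regular graph with $\Delta\le\Delta_0$,
\[
1\le(d-1)\tanh\beta_c\le1+A\big(\Delta+\sqrt{\Delta/d}\,\big).
\]
\end{theorem}

No assumption of transitivity, girth or expansion is made. The upper bound is attained, up to the value of $A$, by the spread-out lattices of Corollary \ref{cor:kac} with $f$ constant on a cube, for which $\Delta$ is of order $1/d$. We do not know whether the term $\sqrt{\Delta/d}$ is needed when $\Delta\ll1/d$.

\subsection{First correction to the Bethe approximation}

We now take $J_{xy}=\beta P_{xy}$, where $P$ is a symmetric stochastic matrix supported on the edges of an infinite graph and invariant under a transitive group of automorphisms. Fix a vertex $o$ and set
\[
p=\max_yP_{oy},\qquad\gamma=\sum_{k\ge1}P^k(o,o),\qquad\ell=\sum_{\omega}\prod_iP_{\omega_i\omega_{i+1}},
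\]
where the last sum runs over the oriented simple cycles through $o$, of length at least three. The Bethe point $\beta_{\rm B}$ is the value of $\beta$ at which \eqref{delta} vanishes. By \eqref{HB}, $\B$ then has a positive eigenvector with eigenvalue one.

\begin{theorem}
\label{th:shift}
Consider a sequence of such matrices $P$, with $\ell>0$ and $\gamma<\infty$. Assume that there are integers $r\ge1$, which may vary along the sequence, such that
\begin{equation}
\label{ginzburg}
r^2p\to0\qquad\text{and}\qquad(p+\gamma)\sum_{k\ge r}P^k(o,o)=o(\ell^2).
\end{equation}
Then $\ell\to0$ and
\[
\beta_c=\beta_{\rm B}+(1+o(1))\,\ell .
\]
\end{theorem}

As a check, consider the nearest-neighbor model on $\Z^D$ with $D\to\infty$. Here $\ell\sim(2D)^{-2}$, and the standard estimate $\sum_{k\ge8}P^k(o,o)=O(D^{-4})$ gives \eqref{ginzburg} with $r=8$. The critical coupling $J_c$ therefore satisfies $(2D-1)\tanh J_c=1+(1+o(1))(2D)^{-2}$, in agreement with \cite{FG}. Our main application is to Kac potentials.

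\begin{corollary}
\label{cor:kac}
Let $D\ge3$, and let $f$ be an even, compactly supported, Riemann integrable probability density on $\mathbb R^D$. Consider the couplings $J_{xy}=\beta f(\frac{x-y}L)/\sum_{z\ne0}f(\frac zL)$ for $x\ne y$ in $\Z^D$. Then, as $L\to\infty$,
\[
\beta_c=1+L^{-D}\sum_{k\ge2}f^{*k}(0)+o(L^{-D}),
\]
where $f^{*k}$ is the $k$-fold convolution of $f$.
\end{corollary}

\begin{proof}
The constants $a,A>0$ below depend only on $f$. We have $p\le AL^{-D}$. Since $f$ is bounded below on some cube, $P(o,\cdot)$ dominates a fixed multiple of the uniform law on a discrete cube of side proportional to $L$. Its Fourier transform therefore satisfies $|\hat P(\xi)|\le1-a\min(L^2|\xi|^2,1)$ on $[-\pi,\pi]^D$. We integrate $\hat P^k$ separately over $|\xi|\le1/L$ and over the complement, where we use $(2\pi)^{-D}\int\hat P^2\le p$. This gives
\begin{equation}
\label{heat}
P^k(o,o)\le AL^{-D}k^{-D/2}\qquad(k\ge2).
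\end{equation}
For fixed $k\ge2$, Riemann sums give $L^DP^k(o,o)\to f^{*k}(0)$. For $k\ge3$, the closed walks of length $k$ which are not simple cycles have total weight at most $k^2p^2$. Hence $L^D\ell\to\sum_{k\ge3}f^{*k}(0)>0$ by dominated convergence. By \eqref{heat}, condition \eqref{ginzburg} holds with $r=\lceil\log L\rceil$. Finally, expanding \eqref{delta} gives $\beta_{\rm B}=1+P^2(o,o)+O(p^2)$, which supplies the term $k=2$.
\end{proof}

Two cases are not covered. At zero field our criterion needs a transient graph, so it says nothing about $D=2$. Theorem \ref{th:shift} needs weak couplings, so at fixed degree we bound the correction but do not identify its constant.

\section{Proofs}

\subsection{Correlation inequalities}

We use three standard facts about ferromagnets on finite graphs with non-negative fields.
\begin{itemize}
\item The Griffiths inequalities \cite{griffiths,KS}: products of spins have non-negative expectations and covariances. Their expectations thus increase with the couplings and fields.
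\item The GHS inequality \cite{GHS}: $\partial^2m_x/\partial h_y\partial h_z\le0$ for site-dependent fields. In a uniform field, $m_x(h)/h$ is therefore non-increasing, and $\sum_yC_{xy}\le m_x/h$.
\item There is a random set $W\subseteq V$ such that
\begin{equation}
\label{switching}
C_{xy}=\E\big(\chi^W_{xy}\big)\qquad\text{for all }x,y\in V.
\end{equation}
Here $\chi^W$ denotes the zero-field correlations on the subgraph induced by $W$, extended by zero. The set $W$ is the complement of the cluster of the ghost vertex in the sum of two independent sourceless random currents. The identity follows from the switching lemma by conditioning on this cluster \cite{GHS,AF}.
\end{itemize}

\begin{lemma}
\label{lem:star}
In zero field on a finite graph, for $x\ne z$,
\[
\sum_yK_{xy}(\chi_{yz}-\chi_{xy}\chi_{xz})\le\chi_{xz}\le\sum_yt_{xy}\,\chi^{V\setminus x}_{yz}.
\]
\end{lemma}

\begin{proof}
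Conditionally on $s_x=1$, the correlation $\chi_{xz}$ is the magnetization of $z$ in a ferromagnet on $V\setminus x$ with fields $(J_{xy})_y$. Turn these fields on one at a time. By the GHS inequality, the increment due to $J_{xy}$ is largest if it is turned on first, and smallest if it is turned on last. In the first case it equals $t_{xy}\chi_{yz}^{V\setminus x}$. In the second it equals
\[
\chi_{xz}-\frac{\chi_{xz}-t_{xy}\chi_{yz}}{1-t_{xy}\chi_{xy}}=\frac{t_{xy}(\chi_{yz}-\chi_{xy}\chi_{xz})}{1-t_{xy}\chi_{xy}}.
\]
The Griffiths inequalities show that the numerator is non-negative and that $\chi_{xy}\ge t_{xy}$.
\end{proof}

On an infinite graph, merge the complement of a large ball into one vertex $z$ and iterate the upper bound $N$ times. This gives Fisher's bound \cite{fisher}:
\begin{equation}
\label{fisher}
m_x^+\le\sum_\omega t_\omega,\qquad\text{summed over the self-avoiding walks of $N$ steps from $x$.}
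\end{equation}

\begin{lemma}
\label{lem:onsager}
On a finite or infinite graph with $h>0$, for all $x$ and all $y\ne x$,
\begin{gather}
\label{onsager}
(1-m_x^2)\Big(h+\sum_zK_{xz}m_z\Big)\le m_x\Big(1+\sum_zK_{xz}C_{xz}\Big),\\
\label{paths}
C_{xy}\le S_{xy}+\langle q_x,Cq_y\rangle .
\end{gather}
\end{lemma}

\begin{proof}
Each inequality involves finitely many vertices, so we may assume that $G$ is finite. Represent the field by a ghost vertex joined to every vertex with coupling $h$. Apply the lower bound of Lemma \ref{lem:star} to $x$ and the ghost. A neighbor $z\in V$ contributes $K_{xz}[(1-m_x^2)m_z-m_xC_{xz}]$. The ghost itself contributes $\frac12\sinh(2h)(1-m_x^2)\ge h(1-m_x^2)$. This proves \eqref{onsager}.

For \eqref{paths}, fix $W\ni x,y$. Apply the upper bound of Lemma \ref{lem:star} to $\chi^W_{xy}$ repeatedly, first $r$ times from the end $x$ and then $r$ times from the end $y$. Whenever the two current endpoints coincide before all $2r$ steps are made, stop expanding that term. The stopped terms are the weights of distinct self-avoiding walks from $x$ to $y$ with fewer than $2r$ steps. Each other term is the product of the weights of two self-avoiding walks of $r$ steps, from $x$ and from $y$, and of the correlation of their endpoints in a subset of $W$. By the Griffiths inequalities,
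\[
\chi^W_{xy}\le S_{xy}+\langle q_x,\chi^Wq_y\rangle .
\]
This also holds when $x$ or $y$ is outside $W$. Averaging with \eqref{switching} gives \eqref{paths}.
\end{proof}

\subsection{An infrared bound in a field}

\begin{lemma}
\label{lem:diamagnetic}
Let $G$ be finite, and let $\Theta$ be a real antisymmetric matrix supported on the edges. Then
\[
\langle\Theta m,C\,\Theta m\rangle\le\sum_{\{x,y\}\in E}\frac{\Theta_{xy}^2\,\chi_{xy}}{J_{xy}} .
\]
\end{lemma}

\begin{proof}
Let $s,s'$ be independent samples of \eqref{Ising}, and put $z_x=\frac12(s_x+s_x')+\frac i2(s'_x-s_x)\in\{\pm1,\pm i\}$. Then
\[
2z_x\bar z_y=(s_xs_y+s'_xs'_y)+i(s'_xs_y-s_xs'_y).
\]
For real $\alpha$, consider
\[
F(\alpha)=\sum_{z\in\{\pm1,\pm i\}^V}\exp\Big[\sum_{\{x,y\}\in E}2J_{xy}\,{\rm Re}\big(e^{i\alpha\Theta_{xy}/J_{xy}}z_x\bar z_y\big)+2h\sum_x{\rm Re}\,z_x\Big],
\]
so that $F(0)=\mathcal Z^2$. Expand the exponential in monomials in the $z_x$ and $\bar z_x$. The sum of such a monomial over $z$ is $0$ or $4^{|V|}$. Thus $F(\alpha)$ is an absolutely convergent sum of terms $ae^{i\alpha\phi}$ with $a\ge0$ and $\phi$ real. It follows that $F(\alpha)\le F(0)$, and hence $F''(0)\le0$. With $X=\sum_{x,y}s'_x\Theta_{xy}s_y$, this reads
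\[
\E(X^2)\le2\sum_{\{x,y\}\in E}\Theta_{xy}^2\chi_{xy}/J_{xy}.
\]
The conditional expectations $\E(X|s')=\langle s',\Theta m\rangle$ and $\E(X|s)=-\langle s,\Theta m\rangle$ are independent, and they are centered because $\langle m,\Theta m\rangle=0$. Bessel's inequality gives $\E(X^2)\ge2\Var\langle s,\Theta m\rangle$.
\end{proof}

\begin{proposition}
\label{prop:IR}
Let $G$ be finite or infinite, with $\sup_x\sum_yJ_{xy}<\infty$ and $h>0$. Put $\mu=\inf_xm_x$, $M=\sup_xm_x$ and $C_*=\sup_{\{x,y\}\in E}C_{xy}$. For every finitely supported $b\ge0$,
\[
\langle b,Cb\rangle\le\frac{2M^2}{\mu^2}\Big(1+\frac{C_*}{\mu^2}\Big)\,\langle b,(\Lap+h)^{-1}b\rangle .
\]
\end{proposition}

\begin{proof}
Products and quotients of vectors are taken entrywise. We have $\mu\ge\tanh h>0$. The bounds $C_{xy}\ge0$ and $\sum_yC_{xy}\le m_x/h$ survive in infinite volume, and give
\begin{equation}
\label{schur}
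\langle u,Cu\rangle\le h^{-1}\sum_xm_xu_x^2\qquad(u\in\ell^2(V)).
\end{equation}
Lemma \ref{lem:diamagnetic} also passes to infinite volume when $\Theta$ is finitely supported. For finitely supported $u$, take $\Theta_{xy}=J_{xy}(u_x-u_y)/(m_xm_y)$. Then $\Theta m=\Lap u/m$, and since $\chi_{xy}\le m_xm_y+C_*$ on edges,
\begin{equation}
\label{gradient}
\Big\langle\frac{\Lap u}m,C\,\frac{\Lap u}m\Big\rangle\le R\,\langle u,\Lap u\rangle,\qquad R=\frac1{\mu^2}+\frac{C_*}{\mu^4}.
\end{equation}
As $C$ and $\Lap$ are bounded operators, this extends to all $u\in\ell^2(V)$.

Now take $u=(\Lap+h)^{-1}(bm)$, so that $b=\Lap u/m+hu/m$. By \eqref{gradient}, \eqref{schur} and $1/\mu\le R$,
\[
\langle b,Cb\rangle\le2R\langle u,\Lap u\rangle+\frac{2h}\mu\langle u,u\rangle\le2R\,\langle bm,(\Lap+h)^{-1}bm\rangle .
\]
The entries of $(\Lap+h)^{-1}$ are non-negative, so we may replace $m$ by $M$ on the right.
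\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

In this section $A_0,A_1,\dots$ depend only on $\kappa$. We write
\[
\Lambda=\cosh^2\kappa,\qquad\sigma=\delta+h^{2/3}.
\]
The assumptions give $\Hs_{xx}\le\Lambda$, $\sum_yK_{xy}\le\Lambda$, $1-t_{xy}^2\ge1/\Lambda$ and $1/\kappa\le w_{x\to y}\le\Lambda$. We first bound the magnetizations from above, by the usual comparison with belief propagation.

\begin{lemma}
\label{lem:upper}
Under the assumptions of Section \ref{subsec:assumptions}, $\sup_xm_x\le A_1\sqrt\sigma$ for all $h>0$.
\end{lemma}

\begin{proof}
Let $a=A_0\sqrt\sigma$ with $A_0^2=12\Lambda\kappa^3$. We may assume $a\le1/\Lambda$, since otherwise $m_x\le1\le\Lambda a$.

For a finite edge set $F$, let $m^F$ denote the magnetizations when only the edges of $F$ are kept. If $F'=F\setminus\{\{y,z\}\}$ with $\{y,z\}\in F$, then $m_y^F=(m_y^{F'}+t_{yz}m_z^{F'})/(1+t_{yz}\chi')$, where $\chi'\ge m^{F'}_ym^{F'}_z$ is the correlation of $y$ and $z$ in $F'$. Hence
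\begin{equation}
\label{BP}
\atanh m^F_y\le\atanh m_y^{F'}+\atanh\big(t_{yz}m_z^{F'}\big).
\end{equation}
The derivative of $u\mapsto\atanh(t\tanh u)$ is at most $t[1-(1-t^2)\tanh^2u]$, and $\tanh^2u\ge u^2/2$ on $[0,1]$. Therefore
\begin{equation}
\label{concave}
\atanh(t\tanh u)\le tu\big[1-(1-t^2)u^2/6\big]\qquad(0\le u\le1).
\end{equation}

We show by induction on $|F|$ that $\atanh m_y^F\le a\,w_{x\to y}$ for every edge $\{x,y\}\notin F$. Delete the edges of $F$ at $y$ one after another. By \eqref{BP}, the induction hypothesis, \eqref{concave} and \eqref{HB},
\[
\atanh m_y^F\le h+a\Big(1-\frac{a^2}{6\Lambda\kappa^2}\Big)(w_{x\to y}+\delta\psi_y)\le a\,w_{x\to y}+h+a\delta-\frac{a^3}{6\Lambda\kappa^3}.
\]
The last term equals $2a\sigma$, while $h\le\sigma^{3/2}\le a\sigma$ and $\delta\le\sigma$. This completes the induction. For arbitrary $F$ and $y$, the same deletions now give $m_y^F\le h+a\sum_zt_{yz}w_{y\to z}=h+a(1+\delta)\psi_y\le3a$.
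\end{proof}

Set
\[
\nu(h)=\inf_x\frac{m_x(h)}{\psi_x},\qquad\theta=\frac{\eta}{2(\Lambda+3)}.
\]
The function $\nu$ is non-decreasing and $\nu(h)/h$ is non-increasing, so $\nu$ is continuous on $(0,\infty)$. At $h=1$ we have $\nu^2\ge\tanh^21>2\theta\ge\theta\sigma$. We will show that the equality
\begin{equation}
\label{touch}
\nu^2=\theta\sigma
\end{equation}
cannot hold at any positive $h\in[h_0,1]$. It follows that $\nu^2>\theta\delta$ for all these $h$, and by monotonicity for all larger $h$. Since $\psi\ge1/\kappa$, this proves the theorem. Suppose then that \eqref{touch} holds.

\medskip\noindent\emph{The reaction term is small.}
Let $v=\sup_x\langle q_x,Cq_x\rangle$, which is at most $\kappa^{2r}$. By \eqref{paths} and the Cauchy--Schwarz inequality, $C_{xy}\le S_{xy}+v$ for $x\ne y$. In particular $C_*\le\zeta_r+v$. We apply Proposition \ref{prop:IR} with $\mu^2\ge\theta\sigma/\kappa^2$, $M^2\le A_1^2\sigma$ and $\tau_r(h)\le\tau_r(h_0)$. Using $\sigma\ge\delta$ and then \eqref{criterion},
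\[
v\le\frac{A_2}{\theta^2}\,\frac{\delta+\zeta_r+v}{\delta}\,\tau_r(h_0)\le A_3\,c\,\eta\,(\delta+v).
\]
If $c$ is small enough in terms of $\kappa$, this gives $\Lambda v\le\eta\delta/4$. Hence, for every $x$,
\begin{equation}
\label{reaction}
1+\sum_yK_{xy}C_{xy}\le\Hs_{xx}+\ell_r+\Lambda v\le\Hs_{xx}+(1-\tfrac34\eta)\,\delta .
\end{equation}

\medskip\noindent\emph{The reaction term must be large.}
Take $\nu'\in(\nu,1)$ and a vertex $x$ with $m_x\le\nu'\psi_x$. The eigenvalue equation gives $\sum_yK_{xy}m_y\ge\nu(\Hs_{xx}+\delta)\psi_x$. Insert this and \eqref{reaction} in \eqref{onsager}, use $\psi_x\le1$, and divide by $\nu\psi_x$:
\[
(1-\nu'^2)\Big(\frac h\nu+\delta+\Hs_{xx}\Big)\le\frac{\nu'}\nu\Big(\Hs_{xx}+(1-\tfrac34\eta)\delta\Big).
\]
Since $\Hs_{xx}\le\Lambda$, letting $\nu'\downarrow\nu$ yields
\begin{equation}
\label{final}
(1-\nu^2)\Big(\frac h\nu+\delta\Big)\le\Lambda\nu^2+(1-\tfrac34\eta)\,\delta .
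\end{equation}
We have $h/\nu+\delta\ge(1-\theta)\sigma$. Indeed, if $h^{2/3}\le\nu^2$ then $\delta\ge(1-\theta)\sigma$, and otherwise $h/\nu\ge h^{2/3}$. Also $\nu^2\le2\theta$. Dividing \eqref{final} by $\sigma$ gives $1-3\theta\le\Lambda\theta+1-\frac34\eta$. This is false, because $(\Lambda+3)\theta=\eta/2$. \qed

\subsection{Proof of Theorem \ref{th:regular}}

The lower bound follows from \eqref{fisher}. For the upper bound, let $t=\tanh\beta$ and $\lambda=(d-1)t\in(1,5/4]$. The assumptions of Section \ref{subsec:assumptions} hold with $\psi=\ind$, $\kappa=4$ and $\delta=(\lambda-1)/(1+t)$. Take $r=\lceil1/\delta\rceil$, so that $\lambda^{2r}\le e^8$. We write $\lesssim$ for inequalities up to an absolute constant, and $P$ for the transition matrix of simple random walk.

The $d$-regular tree covers each component of $G$. Its Green function at distance $k$ is $g_T(k)=\frac{d-1}{d-2}(d-1)^{-k}$. Given a lift of $x$, the lifts of $y$ correspond to the non-backtracking walks $\omega$ from $x$ to $y$, so $g(x,y)=\sum_\omega g_T(|\omega|)$. In particular, the sum over the closed walks of positive length at $x$ is at most $\Delta$. Therefore
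\[
\ell_r\lesssim\Delta,\qquad S_{xy}\lesssim g(x,y).
\]
The matrix $g-\I-P=PgP$ is positive semidefinite, and its diagonal entries are at most $\frac1{d-2}+\Delta$. So are all its entries, and $\zeta_r\lesssim\Delta+1/d$.

To bound $\tau_r(0)$, let $\Sigma$ be the operator that averages over spheres of radius $r$ in the tree. The kernel of $\Sigma g_T$ at distance $k$ is $g_T(\max(r,k))$. For $k\ge r$, this is the strong Markov property at the hitting time of the sphere. Inside the sphere, the kernel is radial and harmonic, hence constant. It follows that $\Sigma g_T\Sigma\le g_T\Sigma=\Sigma g_T$ entrywise.

Summing over lifts projects $\Sigma$ to a symmetric kernel $\bar\Sigma$ on $G$, and this projection respects products. We have $q_x\le\frac32\lambda^r\bar\Sigma(x,\cdot)$, and $\Lap=d\beta(\I-P)$ with $d\beta\ge1$. Thus
\[
\tau_r(0)\lesssim\sup_x(\bar\Sigma g\bar\Sigma)(x,x)\le g_T(r)+\Delta\lesssim2^{-1/\delta}+\Delta .
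\]
Condition \eqref{criterion} with $\eta=1/2$ and $h_0=0$ therefore holds as soon as
\[
\Delta\le\varepsilon\delta\qquad\text{and}\qquad(\delta+\Delta+1/d)(\Delta+2^{-1/\delta})\le\varepsilon\delta^2,
\]
for a small absolute constant $\varepsilon$. Both hold when $A(\Delta+\sqrt{\Delta/d})<\lambda-1\le\varepsilon'$, with $A$ large and $\varepsilon'$ small. This interval is non-empty if $\Delta_0$ is small, and Theorem \ref{th:main} gives $m_x^+>0$ throughout it. \qed

\subsection{Proof of Theorem \ref{th:shift}}

Write $T=\sum_{k\ge r}P^k(o,o)$. Since $\ell\le\gamma$, condition \eqref{ginzburg} gives $T=o(\ell)$. As $P^k(o,o)\le p$, we have $\gamma\le rp+T$, so eventually $\gamma\le2rp$. Hence
\begin{equation}
\label{small}
r(p+\ell)\to0 .
\end{equation}
Formula \eqref{delta} reads $\delta=\frac12\sum_y(1-e^{-2\beta P_{oy}})-1$, whose derivative in $\beta\in[0,2]$ is $1+O(p)$. Thus $\beta_{\rm B}=1+O(p)$. Fix $a>0$ and take $\beta=\beta_{\rm B}+a\ell$. Then $\delta=(a+o(1))\ell$, and $\beta^{2r}\to1$ by \eqref{small}. It suffices to show that, far enough along the sequence, the model orders if $a>1$ and does not order if $a<1$.

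\medskip\noindent\emph{Order for $a>1$.}
The assumptions of Section \ref{subsec:assumptions} hold with $\kappa=2$. The matrix $\sum_{k\ge2}P^k$ is positive semidefinite with diagonal $\gamma$, so $\sum_{k\ge1}P^k(x,y)\le p+\gamma$. Since $t_{xy}\le\beta P_{xy}$ and $\Lap=\beta(\I-P)$,
\[
\ell_r\le(1+o(1))\ell,\qquad\zeta_r\le2(p+\gamma),\qquad\tau_r(0)\le2\sum_{k\ge2r}P^k(o,o)\le2T .
\]
By \eqref{ginzburg}, $(\delta+\zeta_r)\tau_r(0)=o(\delta^2)$. Theorem \ref{th:main} applies with $\eta=(a-1)/(2a)$ and $h_0=0$.

\medskip\noindent\emph{No order for $a<1$.}
We show that the right-hand side of \eqref{fisher} tends to zero along a subsequence of lengths. Here $w_{x\to y}=1/(1+t_{xy})$. By \eqref{HB}, the numbers
\[
\frac{t_{yz}w_{y\to z}}{w_{x\to y}+\delta}=P_{yz}\big(1+O(p+\ell)\big),\qquad z\ne x,
\]
are the transition probabilities from $x\to y$ to $y\to z$ of a non-backtracking Markov chain. We denote its vertices by $\omega_0,\omega_1,\dots$, starting from an arbitrary edge $\omega_{-1}\to\omega_0$. All estimates below are uniform in this edge. The factors $w$ telescope, so a non-backtracking continuation $\omega$ of $N$ steps satisfies
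\begin{equation}
\label{tilt}
t_\omega\le2\rho^N\,\Pr(\omega),\qquad\rho=1+\delta(1+2p).
\end{equation}

For $i\ge1$, let $E_i$ be the event that $(\omega_i,\dots,\omega_{i+k})$ is a simple cycle for some $3\le k\le r$. By \eqref{small}, its probability given the walk up to time $i$ is $1+o(1)$ times the $P$-weight of these cycles at $\omega_i$, excluding those whose first step goes to $\omega_{i-1}$. In particular it is at most $2\ell$. Cycles longer than $r$ weigh at most $T=o(\ell)$. An excluded cycle passes through $\omega_{i-1}$ and enters it from $\omega_i$, so the excluded weight has mean at most $2p\ell$ given the walk up to time $i-1$. Therefore
\[
\Pr(E_i)=(1+o(1))\,\ell .
\]

If $j\ge i+r$, then $\Pr(E_i\cap E_j)\le4\ell^2$. If $i<j<i+r$, the two cycles close at different times, since otherwise $\omega_i=\omega_j$ and the first cycle would not be simple. After one of them has closed, the other requires a step to an already determined vertex at one of at most $r$ times. This has probability at most $2rp$, so $\Pr(E_i\cap E_j)\le8rp\ell$.

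By \eqref{small} we can choose integers $N$ with $r/N\to0$ and $N\ell\to0$. Bonferroni's inequality and $r^2p\to0$ show that $\omega_0,\dots,\omega_N$ fail to be distinct with probability at least
\[
(N-r)(1+o(1))\ell-8Nr^2p\ell-2N^2\ell^2=(1+o(1))N\ell .
\]
Apply this to $k$ successive blocks of $N$ steps, and use \eqref{tilt}. The self-avoiding walks of $kN+1$ steps from any vertex have total weight at most
\[
2\beta\,\big[\rho^Ne^{-(1+o(1))N\ell}\big]^k\le2\beta\exp\big[-(1-a+o(1))N\ell k\big].
\]
This tends to zero as $k\to\infty$. By \eqref{fisher}, $m_x^+=0$ for all $x$. \qed

\begin{thebibliography}{99}

\bibitem{fisher} M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. \emph{Phys. Rev.} 162, 1967.

\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a. Spectral bounds for the Ising ferromagnet on an arbitrary given graph. arXiv:1609.08269, 2016.

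\bibitem{DM} A. Dembo and A. Montanari. Ising models on locally tree-like graphs. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{watanabe} Y. Watanabe. A covering conjecture for the first Lee--Yang zero of the ferromagnetic Ising model. arXiv:2612.02542, 2026.

\bibitem{FSS} J. Fr\"ohlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.} 50, 1976.

\bibitem{BF} J. Bricmont and J.-R. Fontaine. Perturbation about the mean field critical point. \emph{Comm. Math. Phys.} 86, 1982.

\bibitem{CP} M. Cassandro and E. Presutti. Phase transitions in Ising systems with long but finite range interactions. \emph{Markov Process. Related Fields} 2, 1996.

\bibitem{BZ} A. Bovier and M. Zahradn\'{\i}k. The low-temperature phase of Kac--Ising models. \emph{J. Stat. Phys.} 87, 1997.

\bibitem{CMP} M. Cassandro, R. Marra and E. Presutti. Corrections to the critical temperature in 2D Ising systems with Kac potentials. \emph{J. Stat. Phys.} 78, 1995.

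\bibitem{sakai} A. Sakai. Lace expansion for the Ising model. \emph{Comm. Math. Phys.} 272, 2007.

\bibitem{DMPS} H. Duminil-Copin, A. Markar, R. Panis and G. Slade. A random walk approach to high-dimensional critical phenomena. arXiv:2605.21438, 2026.

\bibitem{HS} R. van der Hofstad and A. Sakai. Critical points for spread-out self-avoiding walk, percolation and the contact process above the upper critical dimensions. \emph{Probab. Theory Related Fields} 132, 2005.

\bibitem{DGRSY} H. Duminil-Copin, S. Goswami, A. Raoufi, F. Severo and A. Yadin. Existence of phase transition for percolation using the Gaussian free field. \emph{Duke Math. J.} 169, 2020.

\bibitem{EST} P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. Preprint, 2024.

\bibitem{BNP} I. Benjamini, A. Nachmias and Y. Peres. Is the critical percolation probability local? \emph{Probab. Theory Related Fields} 149, 2011.

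\bibitem{EH} P. Easo and T. Hutchcroft. The critical percolation probability is local. Preprint, 2023.

\bibitem{FP} S. Frei and E. Perkins. A lower bound for $p_c$ in range-$R$ bond percolation in two and three dimensions. \emph{Electron. J. Probab.} 21, 2016.

\bibitem{suzuki} M. Suzuki. Solution of Potts model for phase transition. \emph{Prog. Theor. Phys.} 37, 1967.

\bibitem{MMP} A. Messager, S. Miracle-Sol\'e and C. Pfister. Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model. \emph{Comm. Math. Phys.} 58, 1978.

\bibitem{vEL} D. van Engelenburg and M. Lis. On the duality between height functions and continuous spin models. Preprint, 2023.

\bibitem{BFS} D. Brydges, J. Fr\"ohlich and A. Sokal. A new proof of the existence and nontriviality of the continuum $\varphi^4_2$ and $\varphi^4_3$ quantum field theories. \emph{Comm. Math. Phys.} 91, 1983.

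\bibitem{FG} M. E. Fisher and D. S. Gaunt. Ising model and self-avoiding walks on hypercubical lattices and ``high-density'' expansions. \emph{Phys. Rev.} 133, 1964.

\bibitem{griffiths} R. B. Griffiths. Correlations in Ising ferromagnets. I. \emph{J. Math. Phys.} 8, 1967.

\bibitem{KS} D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.} 9, 1968.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11, 1970.

\bibitem{AF} M. Aizenman and R. Fern\'andez. On the critical behavior of the magnetization in high-dimensional Ising models. \emph{J. Stat. Phys.} 44, 1986.

\end{thebibliography}

\end{document}
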